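\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\gchi}{\chi^2_{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Heat Trace Criterion for the Limit Distribution of Smooth $\chi^2$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P_n$ be the empirical measure of $n$ samples from a distribution $P$ on $\R^d$, and let $\cN_\sigma:=\cN(0,\sigma^2\mathrm{I}_d)$. Goldfeld and Kato showed that $n\chi^2(P_n*\cN_\sigma\|P*\cN_\sigma)$ has a limit distribution when its mean $I_\sigma(P)$ is finite. The known sufficient conditions for this are sub-Gaussian. We ask which property of $P$ the quantity $I_\sigma(P)$ measures, and find that it is the heat trace of the Langevin generator $L$ of $P$ at time $\sigma^2$. We prove that $1+I_\sigma(P)\le e^{d/2}\,\tr\,e^{\sigma^2L}$ for every $P$. For log-concave $P$ the reverse inequality holds with constant one, so the limit theorem holds if and only if $e^{\sigma^2L}$ is trace class. For arbitrary $P$ we prove a converse in terms of the smoothed distribution. We also determine the heaviest tails that the limit theorem allows. They are $\exp(-\frac{2}{\sigma}r\sqrt{\log r}+o(r))$, which is only slightly lighter than exponential.
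\end{abstract}

\section{Introduction}

The $\chi^2$-divergence is a basic tool for goodness-of-fit testing, and it controls both the Kullback--Leibler divergence and the total variation distance. It is infinite, however, between an empirical measure and a continuous population. Gaussian smoothing \cite{GGNP} repairs this by comparing the two after convolution with $\cN_\sigma:=\cN(0,\sigma^2\mathrm{I}_d)$, whose density we denote by $\varphi_\sigma$.

Let $P_n$ be the empirical measure of $n$ independent samples from $P$, and set $\gchi(P_n\|P):=\chi^2(P_n*\cN_\sigma\|P*\cN_\sigma)$. Goldfeld and Kato \cite[Theorem 2]{GK} proved that $n\gchi(P_n\|P)$ converges in distribution provided that
\begin{equation}\label{eq:cond}
I_\sigma(P):=\int_{\R^d}\frac{\Var_P(\varphi_\sigma(y-\cdot))}{P*\varphi_\sigma(y)}\dd y<\infty.
\end{equation}
The integral equals $n\E[\gchi(P_n\|P)]$, and it is the $\chi^2$-mutual information of the Gaussian channel with input $P$. Because of the denominator, it is hard to tell from $P$ whether it converges. Condition \eqref{eq:cond} was verified for $\beta$-sub-Gaussian $P$ with $\beta<\sigma/2$ in \cite{GGNP}, with $\beta<\sigma/\sqrt2$ in \cite{GK}, and with $\beta<\sigma$ in \cite{BJPR}. The last work also gives counterexamples for every $\beta>\sigma$. This settles the worst case over sub-Gaussian classes, up to the endpoint, but says little about an individual distribution. We ask which property of $P$ Condition \eqref{eq:cond} expresses, and how heavy the tails of $P$ can be when it holds.

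The answer comes from a second way of smoothing the sample. Suppose that $P$ has density $e^{-V}$. Starting from each observation, run the diffusion with generator $L=\Delta-\nabla V\cdot\nabla$ for time $\sigma^2/2$. This injects Brownian noise of variance $\sigma^2$, while a drift keeps $P$ invariant. The law $\widetilde P_n$ obtained from $P_n$ in this way satisfies $1+n\E[\chi^2(\widetilde P_n\|P)]=\tr\,e^{\sigma^2L}$. We show that Gaussian smoothing, which uses no knowledge of $P$, loses at most a factor $e^{d/2}$ in this quantity. For log-concave $P$ it gains nothing, so \eqref{eq:cond} is then equivalent to $\tr\,e^{\sigma^2L}<\infty$. In particular, the limit theorem holds for all densities proportional to $e^{-|x|^\alpha}$ with $\alpha>1$, at every noise level. A separate argument shows that \eqref{eq:cond} forces any $P$ to have tails at most $\exp(-\frac2\sigma r\sqrt{\log r}+o(r))$. Our criterion shows that this rate is attained.

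The closest earlier results concern a single eigenvalue. Klartag and Ordentlich \cite[Theorem 1.1]{KO} bound the squared maximal correlation of the Gaussian channel from above by $(1+\sigma^2/C_{\mathrm P})^{-1}$, where $C_{\mathrm P}$ is the Poincar\'e constant of $P$ (see also \cite{CCSW}). For log-concave $P$ they bound it from below by $e^{-\sigma^2/C_{\mathrm P}}$, using a monotonicity theorem of Klartag and Putterman \cite{KP}. Our log-concave lower bound is a direct consequence of the same theorem. The upper bound needs a different idea, because it fails for individual eigenvalues. We control the growth of the heat trace under Gaussian convolution by means of the Thomas--Reiche--Kuhn sum rule. Symmetrizing such sum rules over pairs of eigenvalues is a technique of Harrell and Stubbe \cite{HS}. Langevin dynamics started from $P_n$ was analyzed through its spectrum in \cite{KLV}, and limit theorems for other smooth $f$-divergences appear in \cite{SGK}.

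The results also have a reading in terms of sampling. The quantity $1+I_\sigma(P)$ is the trace of the Markov operator of the proximal sampler \cite{CCSW} with step size $\sigma^2$. For log-concave targets, we thus determine from the Langevin spectrum exactly which Schatten classes contain this operator. The trace class property is the hypothesis needed for the spectral gap estimators of \cite{QHK}.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\cP(\R^d)$ for the Borel probability measures on $\R^d$. Throughout, $X\sim P$ and $t:=\sigma^2$. For $s>0$, let $P^s:=P*\cN_{\sqrt s}$ and $H_sg:=g*\varphi_{\sqrt s}$, with $P^0:=P$ and $H_0g:=g$. The norm of $L^2(P^s)$ is $\|\cdot\|_s$, and $\cE_s(g):=\int|\nabla g|^2\dd P^s$. The energy matrix of a finite family of functions is its Gram matrix for the bilinear form associated with $\cE_s$. Finally, $\cA$ is the space of smooth functions that are bounded together with each of their derivatives.

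\section{Main Results}

Consider the contraction $T:=H_t:L^2(P^t)\to L^2(P)$. Its squared singular values $1=\lambda_0\ge\lambda_1\ge\cdots$ are
\[
\lambda_k:=\sup_{\dim F=k+1}\ \inf_{g\in F\setminus\{0\}}\frac{\|Tg\|_0^2}{\|g\|_t^2}.
\]
The following standard complement to \cite[Theorem 2]{GK} (cf.\ \cite{SGK}) shows that these numbers determine the limit. Its proof is in Appendix \ref{app}, where we also state the spectral results that we quote.

\begin{lemma}[Spectral form of the limit]\label{lem:limit}
For every $P\in\cP(\R^d)$, we have $1+I_\sigma(P)=\sum_{k\ge0}\lambda_k$. If \eqref{eq:cond} holds, then
\[
n\gchi(P_n\|P)\stackrel{d}{\to}\sum_{k\ge1}\lambda_k\xi_k^2,
\]
with independent standard normal $\xi_k$. Otherwise $n\gchi(P_n\|P)$ is not tight.
\end{lemma}

\subsection{The Heat Trace Criterion}

\begin{definition}[Heat trace]\label{def}
For $P\in\cP(\R^d)$ and $k\ge0$, let
\[
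\mu_k(P):=\inf_F\sup_{f\in F\setminus\{0\}}\frac{\int|\nabla f|^2\dd P}{\int f^2\dd P}.
\]
Here $F$ ranges over the $(k+1)$-dimensional subspaces of $\cA$ that embed injectively in $L^2(P)$, and $\inf\emptyset=\infty$. The heat trace of $P$ at time $\tau>0$ is $Z_\tau(P):=\sum_{k\ge0}e^{-\tau\mu_k(P)}$.
\end{definition}

If $P$ has a smooth positive density $e^{-V}$, the min-max principle gives $Z_\tau(P)=\tr\,e^{\tau L}$ with $L=\Delta-\nabla V\cdot\nabla$.

\begin{theorem}[Heat trace criterion]\label{thm:main}
For every $P\in\cP(\R^d)$ and $\sigma,q>0$,
\begin{equation}\label{eq:main}
\sum_{k\ge0}\lambda_k^q\le e^{d/(2q)}Z_{q\sigma^2}(P).
\end{equation}
If $P$ has a log-concave density, then also $\lambda_k\ge e^{-\sigma^2\mu_k(P)}$ for all $k$. In that case
\begin{equation}\label{eq:two}
Z_{\sigma^2}(P)\le1+I_\sigma(P)\le e^{d/2}Z_{\sigma^2}(P),
\end{equation}
and $n\gchi(P_n\|P)$ converges in distribution if and only if $Z_{\sigma^2}(P)<\infty$.
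\end{theorem}

For $P=\cN(0,\sigma^2/u)$ on $\R$, we have $\lambda_k=(1+u)^{-k}$ and $e^{-\sigma^2\mu_k}=e^{-uk}$. The ratio of these is unbounded, so \eqref{eq:main} has no termwise version. The termwise analogue $(1+\sigma^2\mu_k)^{-1}$ of the bound in \cite{KO} is not summable even in this example. Taking $u=2$ and $d$-fold products shows that $e^{d/2}$ in \eqref{eq:two} cannot be replaced by $1.29^d$. We do not determine the best base. The time $\sigma^2$ is optimal, as explained after Theorem \ref{thm:tail}.

The main ingredient is the following bound. For log-concave $P$, convolution increases the heat trace \cite{KP}. We show that for any $P$ the increase is limited.

\begin{proposition}[Heat trace under convolution]\label{prop}
For every $P\in\cP(\R^d)$ and $s,\tau>0$,
\[
Z_\tau(P^s)\le e^{sd/\tau}Z_\tau(P).
\]
\end{proposition}

Theorem \ref{thm:main} leads to conditions that are easy to check. For a smooth function $V$, set $\Phi_V:=\frac14|\nabla V|^2-\frac12\Delta V$.

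\begin{corollary}[Sufficient conditions for \eqref{eq:cond}]\label{cor}
If $P$ has density $e^{-V}$, where $V$ is smooth and $\Phi_V$ is bounded below, then
\begin{equation}\label{eq:explicit}
1+I_\sigma(P)\le\Big(\frac{e}{4\pi\sigma^2}\Big)^{d/2}\int_{\R^d}e^{-\sigma^2\Phi_V(x)}\dd x.
\end{equation}
Moreover, \eqref{eq:cond} holds for all $\sigma>0$ in each of these cases:
\begin{enumerate}
\item[(a)] the density of $P$ lies between two positive multiples of $e^{-c|x|^\alpha}$, where $c>0$ and $\alpha>1$;
\item[(b)] $P$ satisfies a logarithmic Sobolev inequality.
\end{enumerate}
\end{corollary}

For $1<\alpha<2$, the distributions in (a) are not sub-Gaussian, so the sufficient conditions of \cite{GGNP,GK,BJPR} do not cover them at any noise level.

The lower bound in \eqref{eq:two} can fail without log-concavity. For instance, $P=\sum_{j\ge1}2^{-j}\delta_{1/j}$ has $\mu_k(P)=0$ for all $k$, whereas \eqref{eq:cond} holds for every compactly supported $P$ \cite{GGNP}. A converse does hold for all $P$ if we smooth first.

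\begin{theorem}[Converse for arbitrary $P$]\label{thm:conv}
Let $P\in\cP(\R^d)$ and $A(\sigma):=Z_{2\sigma^2}(P*\cN_\sigma)$. Then
\[
(2/e)^dA(\sigma)\le1+I_\sigma(P)\le e^{d/2}A(\sigma/\sqrt3).
\]
In particular, \eqref{eq:cond} holds for some $\sigma$ if and only if $Z_\tau(P^s)<\infty$ for some $s,\tau>0$.
\end{theorem}

\subsection{The Heaviest Admissible Tails}

The next result assumes no regularity of $P$.

\begin{theorem}[Sharp tail bound]\label{thm:tail}
If $P\in\cP(\R^d)$ satisfies \eqref{eq:cond}, then, as $r\to\infty$,
\begin{equation}\label{eq:tail}
\PP(|X|>r)\le\exp\Big(-\frac{2}{\sigma}\,r\sqrt{\log r}+o(r)\Big).
\end{equation}
For every $d$ and $\sigma$, some $P$ satisfies \eqref{eq:cond} and attains equality in \eqref{eq:tail}. For $d=1$, it can be chosen log-concave with $Z_{\sigma^2}(P)<\infty$.
\end{theorem}

Thus $n\gchi(P_n\|P)$ is never tight for exponential or polynomial tails. By \eqref{eq:tail}, the extremal log-concave distribution violates \eqref{eq:cond} at every noise level below $\sigma$. Consequently, $Z_{\sigma^2}$ in the upper bound of \eqref{eq:two} cannot be replaced by $Z_{c\sigma^2}$ for any $c>1$, whatever the prefactor.

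\section{Proofs}

\subsection{Preliminaries}

Write $\mu_k(s):=\mu_k(P^s)$. For $s>0$, the measure $P^s$ has a smooth positive density. Hence $\cA$ is dense in the Sobolev space $\cW_s:=\{g:\|g\|_s^2+\cE_s(g)<\infty\}$, and $\mu_k(s)$ may be computed using subspaces of $\cW_s$. For $0<h\le s$, Jensen's inequality shows that $H_h:L^2(P^s)\to L^2(P^{s-h})$ is a contraction. It commutes with $\nabla$ on $\cA$, and therefore on $\cW_s$ when $h<s$. Define
\[
D_h(g):=h^{-1}\big(\|g\|_s^2-\|H_hg\|_{s-h}^2\big).
\]

\begin{lemma}\label{lem:pre}
The following hold for every $P\in\cP(\R^d)$.
\begin{enumerate}
\item[(i)] If $s>0$ and $g\in L^2(P^s)$ is smooth, then $D_h(g)\le\cE_s(g)$, and $D_h(g)\to\cE_s(g)\in[0,\infty]$ as $h\downarrow0$.
\item[(ii)] $1/\mu_k(s+h)\le1/\mu_k(s)+h$ for $s\ge0$ and $h>0$. In particular, $\mu_k(\cdot)$ is measurable and $\liminf_{h\downarrow0}\mu_k(s+h)\ge\mu_k(s)$.
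\item[(iii)] If $\mu_k(0)\to\infty$, then $\cW_s$ embeds compactly in $L^2(P^s)$ for every $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With independent $\xi,\xi'\sim\cN_1$,
\[
D_h(g)=\int\frac{\E\big[(g(x+\sqrt h\xi)-g(x+\sqrt h\xi'))^2\big]}{2h}\dd P^{s-h}(x).
\]
The Gaussian Poincar\'e inequality gives the upper bound. The density of $P^{s-h}$ converges pointwise to that of $P^s$, so Fatou's lemma gives $\liminf_{h\downarrow0}D_h(g)\ge\cE_s(g)$.

(ii) We follow the usual argument for Poincar\'e constants. We may assume $\mu_k(s+h)<1/h$. Take $m$ strictly between these two numbers, and a $(k+1)$-dimensional $F\subset\cA$ on which $\cE_{s+h}(g)\le m\|g\|_{s+h}^2$. For $g\in F$, part (i) and the contraction property yield
\[
\|H_hg\|_s^2\ge(1-hm)\|g\|_{s+h}^2,\quad\cE_s(H_hg)\le m\|g\|_{s+h}^2.
\]
Testing with $H_hF$ gives $1/\mu_k(s)\ge1/m-h$. Let $m\downarrow\mu_k(s+h)$.

(iii) We first claim that a sequence $u_n\in\cA$ with $\|u_n\|_0^2+\cE_0(u_n)$ bounded has a convergent subsequence in $L^2(P)$. If not, we may assume that $u_n$ and $\nabla u_n$ converge weakly and that $\|u_n-u_m\|_0\ge\epsilon>0$ for $n\ne m$. Then $v_n:=u_{2n}-u_{2n+1}$ and $\nabla v_n$ tend weakly to zero. For each $k$, we can therefore select $k+1$ of the $v_n$ whose Gram and energy matrices are arbitrarily close to diagonal. This gives $\mu_k(0)\le\sup_n\cE_0(v_n)/\epsilon^2$ for all $k$, a contradiction.

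For $g\in\cA$, expand $g(x+\cdot)$ in Hermite polynomials and integrate Parseval's identity against $P$. With $w_\alpha:=s^{|\alpha|}/\alpha!$ for multi-indices $\alpha$ of order $|\alpha|$, we obtain
\begin{align*}
\|g\|_s^2&=\sum_\alpha w_\alpha\|\partial^\alpha H_sg\|_0^2,\\
s\,\cE_s(g)&=\sum_\alpha|\alpha|\,w_\alpha\|\partial^\alpha H_sg\|_0^2.
\end{align*}
Let $g_n\in\cA$ be bounded in $\cW_s$. By the claim and a diagonal argument, every $\partial^\alpha H_sg_n$ converges in $L^2(P)$ along a common subsequence. The terms with $|\alpha|>M$ contribute at most $s\cE_s(g_n)/M$ to the first series. The subsequence is thus Cauchy in $L^2(P^s)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

We may assume $Z_\tau(P)<\infty$, so that $\mu_k(0)\to\infty$. Fix $N$ and let $z(s):=\sum_{k\le N}e^{-\tau\mu_k(s)}\in[1,N+1]$. It suffices to prove $z(s)\le e^{sd/\tau}z(0)$.

In Steps 1--3 we fix $s>0$ and write $\mu_k=\mu_k(s)$ and $\pi_k=e^{-\tau\mu_k}$. By Lemma \ref{lem:pre}(iii), $L^2(P^s)$ has an orthonormal basis of real eigenfunctions $f_k\in\cW_s$ of $\cE_s$, with eigenvalues $\mu_k$. They are smooth by elliptic regularity.

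\textbf{Step 1:} We derive two relations between the vectors
\[
a_{jk}:=\int f_j\nabla f_k\dd P^s,\qquad x_{jk}:=\int xf_jf_k\dd P^s.
\]
Let $u_R$ be the coordinate $x_i$ truncated at $\pm R$. Testing the eigenvalue equation of $f_j$ against $u_R^2f_j$ gives
\begin{equation}\label{eq:ims}
\cE_s(u_Rf_j)-\mu_j\|u_Rf_j\|_s^2=\int|\nabla u_R|^2f_j^2\dd P^s\le1.
\end{equation}
Suppose that $\|u_Rf_j\|_s\to\infty$ as $R\to\infty$. Then the unit vectors $u_Rf_j/\|u_Rf_j\|_s$ are bounded in $\cW_s$ and tend to zero pointwise, which contradicts compactness. Hence $x_if_j\in L^2(P^s)$. By \eqref{eq:ims} and Fatou's lemma, $x_if_j\in\cW_s$ and $\cE_s(x_if_j)\le\mu_j\|x_if_j\|_s^2+1$.

We expand this inequality in the eigenbasis, sum over $i$, and discard the nonnegative terms with $k>N$. This gives the sum rule
\begin{equation}\label{eq:trk}
\sum_{k\le N}(\mu_k-\mu_j)|x_{jk}|^2\le d,\qquad j\le N.
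\end{equation}
Next, testing the equation of $f_k$ against the functions $x_if_j$ gives $\mu_kx_{jk}=a_{jk}+\int x\,(\nabla f_j\cdot\nabla f_k)\dd P^s$. The last integral is symmetric in $j$ and $k$, so
\begin{equation}\label{eq:comm}
a_{jk}-a_{kj}=(\mu_k-\mu_j)x_{jk}.
\end{equation}

\textbf{Step 2:} Let $b_k:=\sum_{j\le N}(\mu_k-\mu_j)|a_{jk}|^2$. We show that, as $h\downarrow0$,
\begin{equation}\label{eq:left}
z(s-h)\ge z(s)-h\tau\sum_{k\le N}\pi_kb_k-o(h).
\end{equation}
By Lemma \ref{lem:pre}(i) and polarization, the Gram matrix of $(H_hf_k)_{k\le N}$ in $L^2(P^{s-h})$ is $\mathrm{diag}(1-h\mu_k)+o(h)$. Applying its inverse square root produces orthonormal functions
\[
v_k=(1+h\mu_k/2)H_hf_k+\sum_{j\le N}o(h)H_hf_j.
\]
Since $\cE_{s-h}(H_hf_j)\le\mu_j$ for all $j$, their energies satisfy
\begin{align*}
\cE_{s-h}(v_k)&=(1+h\mu_k)\cE_{s-h}(H_hf_k)+o(h)\\
&\le\mu_k+h\mu_k^2-h\sum_{i=1}^dD_h(\partial_if_k)+o(h).
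\end{align*}
By Lemma \ref{lem:pre}(i), the last sum tends to $\sum_i\cE_s(\partial_if_k)$, which is either infinite or equal to $\sum_j\mu_j|a_{jk}|^2$. Parseval's identity gives $\sum_j|a_{jk}|^2=\mu_k$. Hence, for $k\le N$,
\[
\sum_j\mu_j|a_{jk}|^2=\mu_k^2+\sum_j(\mu_j-\mu_k)|a_{jk}|^2\ge\mu_k^2-b_k.
\]
In both cases, $\cE_{s-h}(v_k)\le\mu_k+hb_k+o(h)$.

Let $M$ be the energy matrix of the $v_k$. Its ordered eigenvalues dominate the $\mu_k(s-h)$ by min-max. Together with Jensen's inequality, this gives
\[
z(s-h)\ge\tr\,e^{-\tau M}\ge\sum_{k\le N}e^{-\tau M_{kk}},
\]
and \eqref{eq:left} follows.

\textbf{Step 3:} We show that
\begin{equation}\label{eq:key}
\sum_{k\le N}\pi_kb_k\le d\,z(s)/\tau^2.
\end{equation}
With $\omega_{jk}:=\mu_k-\mu_j$, the left-hand side equals
\[
\sum_{j<k\le N}\omega_{jk}\big(\pi_k|a_{jk}|^2-\pi_j|a_{kj}|^2\big).
\]
Consider a pair with $\omega_{jk}>0$, so that $\pi_j>\pi_k$. Maximizing over $u$ shows that
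\[
\pi_k|u+v|^2-\pi_j|u|^2\le\frac{\pi_j\pi_k}{\pi_j-\pi_k}|v|^2,\qquad u,v\in\R^d.
\]
By \eqref{eq:comm}, we may apply this with $u=a_{kj}$ and $v=\omega_{jk}x_{jk}$. We also have
\[
\pi_j-\pi_k=2\sqrt{\pi_j\pi_k}\sinh(\tau\omega_{jk}/2)\ge\tau\omega_{jk}\sqrt{\pi_j\pi_k}.
\]
Thus $\pi_k|a_{jk}|^2-\pi_j|a_{kj}|^2\le\tau^{-2}(\pi_j-\pi_k)|x_{jk}|^2$. Summing over pairs,
\begin{align*}
\tau^2\sum_{k\le N}\pi_kb_k&\le\sum_{j<k\le N}(\pi_j-\pi_k)\,\omega_{jk}|x_{jk}|^2\\
&=\sum_{j\le N}\pi_j\sum_{k\le N}(\mu_k-\mu_j)|x_{jk}|^2.
\end{align*}
Now \eqref{eq:trk} gives \eqref{eq:key}.

\textbf{Step 4:} Let $G(s):=\log z(s)-sd/\tau$. By \eqref{eq:left} and \eqref{eq:key}, $G(s-h)\ge G(s)-o(h)$ for each $s>0$. By Lemma \ref{lem:pre}(ii), $\limsup_{h\downarrow0}G(s+h)\le G(s)$ for each $s\ge0$.

Fix $s_1,\epsilon>0$, and consider the nonempty set of $s\in[0,s_1]$ with $G(s)\ge G(s_1)-\epsilon(s_1-s)$. By the second property, it contains its infimum. By the first, this infimum cannot be positive. Hence $G(0)\ge G(s_1)-\epsilon s_1$, and we let $\epsilon\downarrow0$. \qed

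\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Step 1:} Let $\nu_k:=\int_0^t\mu_k(s)\dd s\in[0,\infty]$. We show that
\begin{equation}\label{eq:logmaj}
\prod_{k\le N}\lambda_k\le\prod_{k\le N}e^{-\nu_k}\qquad\text{for all }N.
\end{equation}
Take $g_0,\dots,g_N\in\cA$ orthonormal in $L^2(P^t)$. Let $\Gamma(s)$ and $M(s)$ be the Gram and energy matrices of $(H_{t-s}g_k)_{k\le N}$ with respect to $P^s$. The heat equation gives
\[
\partial_sH_s(H_{t-s}g_j\,H_{t-s}g_k)=H_s(\nabla H_{t-s}g_j\cdot\nabla H_{t-s}g_k).
\]
All functions here are bounded, so integrating against $P$ gives $\Gamma'=M\succeq0$. If $\det\Gamma(0)>0$, then $\Gamma(s)$ is positive definite on $[0,t]$, and min-max yields
\[
(\log\det\Gamma)'(s)=\tr\big(\Gamma(s)^{-1}M(s)\big)\ge\sum_{k\le N}\mu_k(s).
\]
Since $\Gamma(t)$ is the identity, $\det\Gamma(0)\le\prod_{k\le N}e^{-\nu_k}$. This is trivially true also when $\det\Gamma(0)=0$.

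Each $\lambda_k$ is an eigenvalue of $T^*T$, counted with multiplicity, or the top of its essential spectrum. As $\cA$ is dense, we may choose the $g_k$ with $\|(T^*T-\lambda_k)g_k\|_t$ arbitrarily small. Then $\Gamma(0)$ approaches $\mathrm{diag}(\lambda_k)$, which proves \eqref{eq:logmaj}.

\textbf{Step 2:} By \eqref{eq:logmaj} and fact (A) of Appendix \ref{app}, $\sum_k\lambda_k^q\le\sum_ke^{-q\nu_k}$. Put $\tau=qt$. Jensen's inequality gives
\begin{align*}
e^{-q\nu_k-d/(2q)}&=\exp\Big(-\frac1t\int_0^t\Big[\tau\mu_k(s)+\frac{sd}{\tau}\Big]\dd s\Big)\\
&\le\frac1t\int_0^te^{-sd/\tau}e^{-\tau\mu_k(s)}\dd s.
\end{align*}
By Proposition \ref{prop}, the sum over $k$ of the right-hand side is at most $Z_\tau(P)$. This proves \eqref{eq:main}.

\textbf{Step 3:} Let $P$ have a log-concave density, and let $m>\mu_k(P)$. Take $F$ as in Definition \ref{def} with $\cE_0(f)\le m\|f\|_0^2$ on $F$. Fact (B) of Appendix \ref{app} gives $\|T^*f\|_t^2\ge e^{-tm}\|f\|_0^2$ on $F$. Since $T$ and $T^*$ have the same singular values, $\lambda_k\ge e^{-tm}$. Let $m\downarrow\mu_k(P)$. The remaining assertions follow from Lemma \ref{lem:limit}. \qed

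\subsection{Proof of Theorem \ref{thm:conv}}

For $0<s<t$, the operator $T$ is $H_{t-s}:L^2(P^t)\to L^2(P^s)$ followed by a contraction. Applying \eqref{eq:main} to $P^s$ with noise variance $t-s$, we get
\begin{equation}\label{eq:presmooth}
1+I_\sigma(P)\le e^{d/2}Z_{t-s}(P^s).
\end{equation}
The choice $s=t/3$ gives the upper bound.

For the lower bound, let $Y=X+\sigma\xi$ with $\xi\sim\cN_1$ independent of $X$, and write $P*\varphi_\sigma=e^{-U}$. Differentiating under the integral gives
\begin{align*}
\E[y-X\mid Y=y]&=t\nabla U(y),\\
\Cov(X\mid Y=y)&=t\,\mathrm{I}_d-t^2\nabla^2U(y).
\end{align*}
In particular,
\begin{equation}\label{eq:semi}
t\Delta U\le d,\qquad\Phi_U\ge-d/(2t).
\end{equation}
By Jensen's inequality and then \eqref{eq:semi},
\begin{align*}
1+I_\sigma(P)&=\int\E[\varphi_\sigma(y-X)\mid Y=y]\dd y\\
&\ge(2\pi et)^{-d/2}\int e^{-\frac t2|\nabla U|^2+\frac t2\Delta U}\dd y\\
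&\ge(2\pi e^2t)^{-d/2}\int e^{-2t\Phi_U}\dd y.
\end{align*}
By fact (C) of Appendix \ref{app}, the last integral is at least $(8\pi t)^{d/2}Z_{2t}(P^t)$. This is the lower bound. The final assertion follows from it and \eqref{eq:presmooth}. \qed

\subsection{Proof of Corollary \ref{cor}}

Inequality \eqref{eq:explicit} follows from \eqref{eq:main} and fact (C).

For (a), suppose first that $V$ is smooth and equals $c|x|^\alpha$ plus a constant outside a ball. Then $\Phi_V\sim c^2\alpha^2|x|^{2\alpha-2}/4$ at infinity, so the bound \eqref{eq:explicit} is finite. If $c_1P\le P'\le c_2P$ with $c_1>0$, then \eqref{eq:hs} below gives $1+I_\sigma(P')\le(c_2/c_1)(1+I_\sigma(P))$. This proves (a).

For (b), let $s=t/2$. By tensorization, $P^s$ satisfies a logarithmic Sobolev inequality. By Herbst's argument, $\int e^{c|x|^2}\dd P^s<\infty$ for some $c>0$ \cite[Chapter 5]{BGL}. Let $e^{-U}$ be the density of $P^s$, and put $\psi=fe^{-U/2}$ for $f\in C_c^\infty$. The variational formula for entropy and the logarithmic Sobolev inequality give
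\[
\cE_s(f)\ge\int(c'|x|^2-C)\psi^2\dd x
\]
for some $c',C>0$. On the other hand, \eqref{eq:gs} and \eqref{eq:semi}, with $s$ in place of $t$, give
\[
\cE_s(f)\ge\int\Big(|\nabla\psi|^2-\frac d{2s}\psi^2\Big)\dd x.
\]
Adding the two, we see that $2\mu_k(s)$ is at least the $k$th eigenvalue of the harmonic oscillator $-\Delta+c'|x|^2$, minus a constant. Hence $Z_\tau(P^s)<\infty$ for all $\tau$, and \eqref{eq:presmooth} applies. \qed

\subsection{Proof of Theorem \ref{thm:tail}}

Since $\sqrt{\log(r/\sigma)}=\sqrt{\log r}+o(1)$, we may rescale to $\sigma=1$. For \eqref{eq:tail}, we may also assume that $P$ has unbounded support. Fix $\delta\in(0,1]$. The indices $i,j$ range over $\{0,\delta,2\delta,\dots\}$, and positive constants $c,C$ depend only on $d$, $\delta$ and $P$.

Let $p:=P*\varphi_1$, $S_j:=\{x:j\le|x|<j+\delta\}$, $m_j:=P(S_j)$, and
\[
\gamma_j:=\int_{S_j}\int_{\R^d}\frac{\varphi_1(y-x)^2}{p(y)}\dd y\dd P(x).
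\]
By \eqref{eq:hs}, $\sum_j\gamma_j=1+I_1(P)<\infty$. We will use the bound
\begin{equation}\label{eq:pbound}
p(y)\le\sum_im_i\max_{i\le r\le i+\delta}e^{-(|y|-r)^2/2},
\end{equation}
and the fact that $\sum_i\max_{i\le r\le i+\delta}e^{-(b-r)^2/2}\le C$ for all $b\in\R$.

Call $j$ a \emph{record} if $m_i\le m_j$ for all $i>j$. Records have positive mass. For any $i$, a maximizer $i^*$ of the mass among the indices $\ge i$ is a record with $m_{i^*}\ge m_i$. If $j$ is a record and $m_i>m_j$, then $i\le i^*<j$. Given $a\ge1$, call a record $j$ \emph{slow} if $m_i\le m_je^{a(j-i)}$ for all $i<j$.

\textbf{Step 1:} We show that there are at most $Ce^{a^2/4+3\delta a}$ slow records. Let $j$ be slow, and write $x\in S_j$ as $|x|\theta$ with $|\theta|=1$. Consider $y$ with $|y-x-a\theta/2|\le\delta$. Then $|y|\ge j+a/2-\delta$ and $|y-x|\le a/2+\delta$.

The terms of \eqref{eq:pbound} with $i\ge j$ sum to at most $Cm_j$. For $i<j$ and $r\in[i,i+\delta]$, we have $m_i\le m_je^{a(j+\delta-r)}$. Completing the square gives
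\[
a(j+\delta-r)-\tfrac12(|y|-r)^2\le2\delta a-\tfrac12(|y|-a-r)^2.
\]
Hence $p(y)\le Cm_je^{2\delta a}$. Integrating over these $y$ and over $x\in S_j$ gives $\gamma_j\ge ce^{-a^2/4-3\delta a}$. The claim follows from $\sum_j\gamma_j<\infty$.

\textbf{Step 2:} We find $J$, independent of $a$, such that every slow record $j>J$ has $m_i>m_j$ for some $i\in[j-16a,j)$. Suppose that a slow record $j$ has no such $i$. Let $x\in S_j$ and $|y-x|\le1$.

The terms of \eqref{eq:pbound} with $i\ge j-16a$ sum to at most $Cm_j$. If $u:=j-i>16a$, then $|y|-r\ge u-2\ge u/2$ for $r\in[i,i+\delta]$. The corresponding term is therefore at most $m_je^{au-u^2/8}\le m_je^{-u^2/16}$. Thus $p(y)\le Cm_j$ and $\gamma_j\ge c$. Since $\gamma_j\to0$ and $c$ does not depend on $a$, the required $J$ exists.

\textbf{Step 3:} From a record $j>J$, we move to a record $j'=i^*<j$ as follows. If $j$ is slow, take $i$ from Step 2. Then $j-j'\le16a$ and $m_{j'}\ge m_j$. Otherwise, take $i<j$ with $m_i>m_je^{a(j-i)}$. Then $m_{j'}\ge m_je^{a(j-j')}$.

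Repeat until the index is at most $J$. By Step 1, the moves from slow records have total length at most $Cae^{a^2/4+3\delta a}$. The final mass is at most one, so
\[
-\log m_j\ge a\big(j-J-Cae^{a^2/4+3\delta a}\big).
\]
This extends from records to all $j>J$, because $m_j\le m_{j^*}$ and $j^*\ge j$.

For large $j$, choose $a=2\sqrt{\log j}-8\delta$. Then $a^2/4+3\delta a\le\log j-2\delta\sqrt{\log j}$, so $a^2e^{a^2/4+3\delta a}=o(j)$. It follows that $m_j\le\exp(-2j\sqrt{\log j}+9\delta j)$ for large $j$. Summing over $j>r-\delta$ gives
\[
\PP(|X|>r)\le\exp\big(-2r\sqrt{\log r}+10\delta r\big)
\]
for large $r$. As $\delta$ is arbitrary, \eqref{eq:tail} follows.

\textbf{Step 4:} We construct the extremal distribution. On $\R$, let $P$ have density $e^{-V}$, where $V$ is smooth, even and convex, and
\[
V'(x)=2\sqrt{\log x+2\log\log x}\qquad\text{for large }x.
\]
Then $V''$ is bounded and $e^{-\Phi_V(x)}=O(1/(|x|\log^2|x|))$ at infinity. Fact (C) gives $Z_1(P)<\infty$, and Theorem \ref{thm:main} gives \eqref{eq:cond}. Since $V'(x)=2\sqrt{\log x}+o(1)$,
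\[
\PP(|X|>r)\ge e^{-V(r+1)}=\exp\big(-2r\sqrt{\log r}+o(r)\big).
\]
For $d>1$, place this distribution on a coordinate axis. By \eqref{eq:hs}, this leaves $I_1(P)$ unchanged. \qed

\appendices

\section{Spectral Background}\label{app}

We use the following three known results.

\smallskip
\noindent\textbf{(A) Weyl's majorization lemma} \cite[Chapter 1]{SimonTI}. Let $(\alpha_k)$ and $(\beta_k)$ be nonnegative nonincreasing sequences with $\prod_{k\le N}\alpha_k\le\prod_{k\le N}\beta_k$ for all $N$. Then $\sum_k\alpha_k^q\le\sum_k\beta_k^q$ for all $q>0$.

\smallskip
\noindent\textbf{(B) Klartag--Putterman monotonicity} \cite[Proposition 2.3, Theorem 2.4, Lemma 2.5]{KP}. Let $P$ have a log-concave density, and let $Q_s:L^2(P)\to L^2(P^s)$ be the adjoint of $H_s$. For $f\in C_c^\infty$ with $\|f\|_0>0$, the function $s\mapsto\|Q_sf\|_s^2$ is continuous on $[0,\infty)$ and has derivative $-\cE_s(Q_sf)$ for $s>0$. Moreover, $\cE_s(Q_sf)/\|Q_sf\|_s^2$ is nonincreasing on $[0,\infty)$. Since $Q_t=T^*$, integration gives
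\[
\|T^*f\|_t^2\ge\|f\|_0^2\exp\big(-t\,\cE_0(f)/\|f\|_0^2\big).
\]
This extends to $f\in\cA$ by a cutoff.

\smallskip
\noindent\textbf{(C) Golden--Thompson--Symanzik inequality} \cite[Section 9]{SimonFI}. If $\Phi$ is continuous and bounded below, then $\tr\,e^{-\tau(-\Delta+\Phi)}\le(4\pi\tau)^{-d/2}\int e^{-\tau\Phi}\dd x$. Suppose that $P$ has a smooth positive density $e^{-V}$. For $f\in C_c^\infty$ and $\psi=fe^{-V/2}$, integration by parts gives
\begin{equation}\label{eq:gs}
\int|\nabla f|^2\dd P=\int\big(|\nabla\psi|^2+\Phi_V\psi^2\big)\dd x.
\end{equation}
Hence $Z_\tau(P)\le(4\pi\tau)^{-d/2}\int e^{-\tau\Phi_V}\dd x$ whenever $\Phi_V$ is bounded below.

\begin{proof}[Proof of Lemma \ref{lem:limit}]
The kernel of $T$ with respect to $P^t$ is $\varphi_\sigma(y-x)/P*\varphi_\sigma(y)$. Computing the squared Hilbert--Schmidt norm of $T$, finite or not, gives
\begin{equation}\label{eq:hs}
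\sum_{k\ge0}\lambda_k=\iint\frac{\varphi_\sigma(y-x)^2}{P*\varphi_\sigma(y)}\dd y\dd P(x)=1+I_\sigma(P).
\end{equation}
Under \eqref{eq:cond}, \cite[Theorem 2]{GK} identifies the limit as the squared norm of a centered Gaussian element of $L^2(P^t)$ with covariance form $g\mapsto\Var_P(Tg)$. The covariance operator is $T^*T$ minus the projection onto constants, so its nonzero eigenvalues are the nonzero $\lambda_k$ with $k\ge1$.

Now let $I_\sigma(P)=\infty$, and let $(g_k)$ be an orthonormal basis of $L^2(P^t)$ contained in $\cA$. By Bessel's inequality and the central limit theorem,
\[
n\gchi(P_n\|P)\ge\sum_{k\le N}n\Big(\int Tg_k\dd(P_n-P)\Big)^2\stackrel{d}{\to}R_N,
\]
where $R_N$ is the squared norm of a centered Gaussian vector. We have $\E[R_N]=\sum_{k\le N}\Var_P(Tg_k)\to\infty$ and $\E[R_N^2]\le3\E[R_N]^2$. For large $N$, the Paley--Zygmund inequality gives $\PP(R_N>\E[R_N]/2)\ge1/12$, which rules out tightness.
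\end{proof}

\begin{thebibliography}{13}

\bibitem{GGNP}
Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed, and Y.~Polyanskiy, ``Convergence of smoothed empirical measures with applications to entropy estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~7, 2020.

\bibitem{GK}
Z.~Goldfeld and K.~Kato, ``Limit distributions for smooth total variation and $\chi^2$-divergence in high dimensions,'' arXiv:2002.01013, 2020.

\bibitem{BJPR}
A.~Block, Z.~Jia, Y.~Polyanskiy, and A.~Rakhlin, ``Rate of convergence of the smoothed empirical Wasserstein distance,'' arXiv:2205.02128, 2022.

\bibitem{KO}
B.~Klartag and O.~Ordentlich, ``The strong data processing inequality under the heat flow,'' arXiv:2406.03427, 2024.

\bibitem{CCSW}
Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono, ``Improved analysis for a proximal algorithm for sampling,'' arXiv:2202.06386, 2022.

\bibitem{KP}
B.~Klartag and E.~Putterman, ``Spectral monotonicity under Gaussian convolution,'' arXiv:2107.09496, 2021.

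\bibitem{HS}
E.~M. Harrell and J.~Stubbe, ``On trace identities and universal eigenvalue estimates for some partial differential operators,'' \emph{Trans. Amer. Math. Soc.}, vol.~349, pp.~1797--1809, 1997.

\bibitem{KLV}
F.~Koehler, H.~Lee, and T.-D. Vuong, ``Efficiently learning and sampling multimodal distributions with data-based initialization,'' arXiv:2411.09117, 2024.

\bibitem{SGK}
S.~Sreekumar, Z.~Goldfeld, and K.~Kato, ``Limit distribution theory for $f$-divergences,'' arXiv:2211.11184, 2022.

\bibitem{QHK}
Q.~Qin, J.~P. Hobert, and K.~Khare, ``Estimating the spectral gap of a trace-class Markov operator,'' arXiv:1704.00850, 2017.

\bibitem{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{SimonTI}
B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society, 2005.

\bibitem{SimonFI}
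B.~Simon, \emph{Functional Integration and Quantum Physics}. Academic Press, 1979.

\end{thebibliography}

\end{document}
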